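# The possible limits of real-rooted polynomials under the forward heat flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat flow conjecture of Hall and Ho, now a theorem, describes how a limiting root distribution evolves when its Cauchy transform is Lipschitz on the plane. This hypothesis fails for every measure $\mu$ on the real line. We determine exactly what survives when $\mu$ has compact support and its Cauchy transform has continuous boundary values, with real part of slope at most $L$. For $0<t<1/L$, the limits at time $t$ of real-rooted polynomials are precisely the conjugation-invariant probability measures whose log potential lies below that of one explicit measure $\mu_t$. Each is attained with asymptotically evenly spaced roots. For the semicircle law, this covers $0<t<2$, and $\mu_t$ is the elliptic law.

We also give two quantitative results. In the semicircular case, the first says that a Gaussian $\beta$-ensemble produces each limit with an explicit large deviation rate, the same for every fixed $\beta\ge1$. The second locates the transition between GUE and Hermite behavior, which occurs when $\beta$ is exponentially large in the degree.

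## 1. Introduction

### 1.1. Heat flow and real roots

For a positive integer $N$ and a real number $t$, consider the operator
$$E_t=\exp\left(\frac{t}{2N}\frac{d^2}{dz^2}\right),$$
which acts on polynomials through its power series. If $p$ has degree $N$, let $\sigma[p]$ be the measure with mass $1/N$ at each root. For a compactly supported probability measure $\nu$ on $\mathbb C$, define the **log potential**, **Cauchy transform**, and **energy** by
$$S_\nu(z)=\int\log|z-w|^2\,d\nu(w),\qquad m_\nu(z)=\int\frac{d\nu(w)}{z-w},\qquad \Sigma(\nu)=\frac12\int S_\nu\,d\nu .$$
Convergence of measures is weak convergence, and $d$ is the bounded Lipschitz metric.

Suppose $p_N$ has $N$ real roots and $\sigma[p_N]\to\mu$. For $t<0$, the roots of $E_tp_N$ stay real, and their limiting distribution is the free convolution of $\mu$ with a semicircle law [K, VW]. For $t>0$, the roots can collide and enter the plane. We ask which limits $\sigma[E_tp_N]$ can then have.

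### 1.2. Motivation from the Hermite and GUE examples

Hall and Ho [HH, Conjecture 1.4] predicted that if $m_\mu$ is Lipschitz on $\mathbb C$, the limit for small $t$ is the push-forward of $\mu$ by $w\mapsto w-tm_\mu(w)$. Results of this kind were proved for independent coefficients by Hall, Ho, Jalowy, and Kabluchko [HHJK], for elliptic Gaussian matrices by Assiotis [A], for independent roots by Jalowy [J], and for elliptic initial laws by Vu [V]. Hall and Vu [HV] proved the full conjecture.

The Lipschitz hypothesis cannot simply be dropped. Hall and Ho [HH, Section 2.5] compare two sequences whose roots follow the semicircle law $\mathsf{sc}$ on $[-2,2]$. For the GUE characteristic polynomial, they predict the uniform law on the ellipse with semi-axes $2-t$ and $t$. The Hermite polynomial $H_N=E_{-1}z^N$ instead gives a measure that we denote by $\mathsf{sc}_{1-t}$. This is a semicircle law of variance $|1-t|$, on the real axis for $t<1$ and on the imaginary axis for $t>1$, with $\mathsf{sc}_0=\delta_0$. They suggest that the even spacing of the Hermite roots is responsible. A similar contrast between $z^N-1$ and the Kac polynomials appears in [HHJK].

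Some information does survive. The holomorphic moments evolve autonomously [HH, Theorem 5.1], and all subsequential limits have the same potential outside a large disk [HV, Theorem 1.4]. To our knowledge, the set of possible limits has not been determined in any case where it has more than one element.

### 1.3. The main result

**Definition 1.1.** A compactly supported probability measure $\mu$ on $\mathbb R$ is **regular** if $m_\mu$ extends continuously from the upper half-plane to $\mathbb R$, with boundary values $h-i\pi\rho$, and
$$L:=\sup_{x\ne y}\frac{h(x)-h(y)}{x-y}<\infty .$$

Here $\rho$ is the density of $\mu$, and $L>0$. Every compactly supported $C^2$ density is regular. The semicircle law is regular with $L=1/2$.

**Definition 1.2.** For $\mu$ regular and $0<t<1/L$, let $\mu_t$ be the law of
$$X-th(X)+i\pi t\rho(X)U,$$
where $X$ has law $\mu$ and $U$ is independent and uniform on $[-1,1]$. It is supported on
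$$K=\{x-th(x)+ib:\ x\in\operatorname{supp}\mu,\ |b|\le\pi t\rho(x)\}.$$
For compactly supported probability measures, we write $\nu'\prec\nu$ if $S_{\nu'}\le S_\nu$ everywhere. We call $\nu$ **symmetric** if it is invariant under complex conjugation.

For $\mu=\mathsf{sc}$, this is the description of the elliptic law given in [HH, Section 2.2].

**Definition 1.3.** Suppose $p_N$ has uniformly bounded real roots $x_1<\dots<x_N$. The roots are **separated** if $|x_j-x_k|\ge c(|j-k|/N)^2$ for some $c>0$ independent of $N$. They are **evenly spaced** if $N\rho(x_j)(x_{j+1}-x_j)\to1$, uniformly for $x_j$ in compact subsets of $\{\rho>0\}$.

**Theorem 1.4 (Classification of limits).** *Let $\mu$ be regular and $0<t<1/L$.*

1. *If $p_N$ has degree $N$ and $\sigma[p_N]\to\mu$, then the measures $\sigma[E_tp_N]$ are tight and every limit point $\nu$ satisfies $\nu\prec\mu_t$. The roots of $p_N$ need not be real or bounded.*
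2. *Every $\nu\prec\mu_t$ is the limit of $\sigma[E_tp_N]$ for some such sequence.*
3. *The sequence in Point 2 can be chosen real-rooted if and only if $\nu$ is symmetric. The roots can then be chosen separated, evenly spaced, and in the convex hull of $\operatorname{supp}\mu$.*

Thus even spacing, in this sense, places no restriction on the limit.

**Example 1.5.** Take $\mu=\mathsf{sc}$. Choose a symmetric family of disjoint disks in the ellipse, and move the $\mu_t$-mass of each disk to its center. This lowers the potential, so the result is a limit of real-rooted polynomials. If the disks fill the ellipse up to a null set, that limit is purely atomic.

At $t=1$, we have $S_{\mu_1}(z)=|z|^2-1$ in the unit disk. The uniform law on $\{|z|\le r\}$ is then a possible limit for every $r\le1$. The uniform law on $\{|z|=r\}$ is possible exactly when $r\le e^{-1/2}$.

It follows that the holomorphic moment theorem of [HH] is optimal in the following sense.

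**Corollary 1.6.** *Let $\mu=\mathsf{sc}$ and $0<t<2$. Let $f$ be real and continuous, with $f(\bar z)=f(z)$. Then $\int f\,d\nu$ has the same value for all limits $\nu$ of real-rooted polynomials if and only if $f$ is harmonic inside the ellipse $K$.*

### 1.4. Quantitative results

Let $\mathbb P_\beta$ be the law of the monic polynomial $p$ whose roots have joint density
$$Z_{N,\beta}^{-1}\prod_{j<k}|x_j-x_k|^\beta\exp\Big(-\frac{\beta N}{4}\sum_jx_j^2\Big)$$
on $\mathbb R^N$. The GUE is the case $\beta=2$. Put $I(\mu)=\frac14\int x^2d\mu-\frac12\Sigma(\mu)-\frac38$, so that $I(\mathsf{sc})=0$.

**Theorem 1.7 (Probability of each limit).** *Fix $\beta\ge1$, a regular $\mu$, and $0<t<1/L$. If $\nu$ is symmetric and $\nu\prec\mu_t$, then*
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1{N^2}\log\mathbb P_\beta\big(d(\sigma[p],\mu)<\varepsilon,\ d(\sigma[E_tp],\nu)<\varepsilon\big)=-\beta I(\mu)-\frac{\Sigma(\mu)-\Sigma(\nu)}2,$$
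*and the same holds with $\liminf$. For every other $\nu$, the limit is $-\infty$. Moreover, $\nu\prec\mu_t$ implies $\Sigma(\nu)\le\Sigma(\mu)$, with equality exactly when $\nu=\mu_t$.*

Conservation of energy therefore singles out $\mu_t$. As an example, the heat-evolved GUE polynomial at $t=1$ produces the uniform law on $\{|z|\le r\}$, $r<1$, with probability $r^{N^2/2}$ on this logarithmic scale.

For $\nu\prec\mu_t$ and $0\le\gamma<\infty$, let $\nu^{(\gamma)}$ be the probability measure with potential
$$S_{\nu^{(\gamma)}}=\max(S_\nu,\ S_{\mu_t}-\gamma).$$
It exists by Lemma 2.2, and $\nu^{(0)}=\mu_t$.

**Theorem 1.8 (Perturbation of the roots).** *Let $\mu$ be regular and $0<t<1/L$. Suppose $p_N$ is monic with bounded, real, separated roots $x_j$, and that $\sigma[p_N]\to\mu$ and $\sigma[E_tp_N]\to\nu$. Suppose $N^2\varepsilon_N\to0$ and $\varepsilon_N^2=e^{-\gamma N+o(N)}$ with $0\le\gamma<\infty$. Let $\tilde p_N$ be monic with real roots $\tilde x_j$, where $|\tilde x_j-x_j|\le\varepsilon_N$.*

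1. *Every limit point $\tilde\nu$ of $\sigma[E_t\tilde p_N]$ satisfies $\tilde\nu^{(\gamma)}=\nu^{(\gamma)}$.*
2. *If the $\tilde x_j-x_j$ are independent and uniform on $[-\varepsilon_N,\varepsilon_N]$, then $\sigma[E_t\tilde p_N]\to\nu^{(\gamma)}$ almost surely.*

Put $\gamma_*=\sup(S_{\mu_t}-S_\nu)$. The limit $\nu$ survives every such perturbation if $\gamma>\gamma_*$, and a random perturbation changes it if $\gamma<\gamma_*$.

**Theorem 1.9 (From GUE to Hermite).** *Let $\mu=\mathsf{sc}$ and $0<t<2$. Let $p_N$ have law $\mathbb P_{\beta_N}$, where $\beta_N\ge1$ and $N^{-1}\log\beta_N\to\gamma<\infty$. Then, almost surely,*
$$\sigma[E_tp_N]\to(\mathsf{sc}_{1-t})^{(\gamma)} .$$
*This is the elliptic law exactly when $\gamma=0$. It is $\mathsf{sc}_{1-t}$ exactly when $\gamma\ge-\log|1-t|$.*

The case $\beta_N=2$ is the GUE prediction of [HH], for which we claim no novelty; see [A]. For $t\neq1$, the precision needed in the Hermite roots is thus $|1-t|^{N/2+o(N)}$. At $t=1$, the limit has density $1/\pi$ on $\{|z|<r\}$ and the remaining mass uniform on $\{|z|=r\}$, where $r\le1$ solves $r^2-1-\log r^2=\gamma$.

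**Remark 1.10.** These results concern one real time $t<1/L$. We do not classify whole trajectories or treat measures that are not regular. Theorem 1.7 is a local statement at regular $\mu$, not a full large deviation principle.

We approach the problem from four perspectives.

- **Potential theory** (Section 2) gives Points 1 and 2 of Theorem 1.4. The contour and compactness arguments are close to those of [HJK] and [HV].
- **Volumes of sets of polynomials** (Section 3) give Point 3. The difficulty is to make *every* root real, although exponentially small changes can alter the limit. We adapt the averaging over imaginary shifts of Pólya and de Bruijn [dB], and use a volume count to exclude cancellation.
- **Random matrix theory** (Section 4) converts these volumes into probabilities, in the tradition of [BG, BZ, ZZ].
- **Stability** (Section 5) rests on Lagrange interpolation and on the affine dependence of $E_tp$ on each root, which is also used in [J].

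## 2. A potential-theoretic perspective

In this section, we compute the potential of $\mu_t$ and prove Points 1 and 2 of Theorem 1.4. From now on, $\mu$ is regular and $0<t<1/L$. We abbreviate $S=S_\mu$, $m=m_\mu$, and $S_t=S_{\mu_t}$. All statements about sequences remain valid along subsequences of $N$.

### 2.1. Preliminaries

For a polynomial of degree at most $N$, put $\ell[p]=N^{-1}\log|p|^2$. If the degree is $N$, then $\sigma[p]=\frac1{4\pi}\Delta\ell[p]$. We call a sequence **tame** if $|p_N(z)|\le e^{CN}(1+|z|)^N$ for some constant $C$. We use three standard facts.

- **(F1)** For a tame sequence, some subsequence of $\ell[p_N]$ converges, either in $L^1_{\rm loc}$ to a subharmonic function or locally uniformly to $-\infty$. If $\ell[p_N]\to u$ in either sense and $z_N\to z$, then $\limsup\ell[p_N](z_N)\le u(z)$. See [Hö, Theorem 4.1.9].
- **(F2)** If $p_N$ is monic with bounded roots and $\sigma[p_N]\to\nu$, then $p_N$ is tame and $\ell[p_N]\to S_\nu$.
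- **(F3)** If $p$ has degree $N$ and its roots lie in a closed disk or half-plane, then the roots of $E_{\pm t}p$ lie within $2\sqrt t$ of that set. This is Walsh's theorem [RS, Theorem 5.3.1], since the roots of $E_{\pm t}z^N$ have modulus at most $2\sqrt t$.

For any real $y$ and $a$, Gaussian integration and Cauchy's theorem give
$$E_tp(z)=\sqrt{\tfrac N{2\pi t}}\int_{\mathbb R+iy}p(w)e^{-\frac{N(z-w)^2}{2t}}dw,\qquad E_{-t}q(w)=\frac1i\sqrt{\tfrac N{2\pi t}}\int_{a+i\mathbb R}q(z)e^{\frac{N(z-w)^2}{2t}}dz.\tag{2.1}$$
Taking each line through the point of evaluation and using $(1+|z|+|s|)^N\le(1+|z|)^Ne^{N|s|}$ shows that $E_{\pm t}$ preserves tameness.

### 2.2. The potential of $\mu_t$

Put $T(w)=w-tm(w)$ and $G(z,w)=S(w)-t^{-1}\operatorname{Re}(z-w)^2$.

**Proposition 2.1.** *There is a Lipschitz map $W:\mathbb C\to\mathbb C$ such that the following hold.*

1. *$S_t(z)=G(z,W(z))$ and $\partial S_t/\partial z=(W(z)-z)/t$.*
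2. *$T$ maps $\mathbb C\setminus\operatorname{supp}\mu$ conformally onto $\mathbb C\setminus K$, with inverse $W$, and $\operatorname{Re}T'>0$.*
3. *If $\operatorname{Im}w=\operatorname{Im}W(z)$, then $G(z,w)\le S_t(z)$.*
4. *If $w\notin\operatorname{supp}\mu$ and $\operatorname{Re}z=\operatorname{Re}T(w)$, then $S_t(z)\le G(z,w)$, with equality only at $z=T(w)$.*
5. *$\Sigma(\mu_t)=\Sigma(\mu)$.*

*Proof.* Write $z=a+ib$, $w=x+iy$, and $\kappa=1/t-L>0$. Then
$$G(z,w)=S(x+iy)-\frac{(a-x)^2}t+\frac{(b-y)^2}t .$$
The function $\partial_xS=2\operatorname{Re}m$ is the Poisson extension of $2h$, so its slope in $x$ is at most $2L$. Hence $G+\kappa x^2$ is concave in $x$, and $\operatorname{Re}T'\ge1-tL>0$. Off the real axis, $\partial_y^2S=-\partial_x^2S\ge-2L$. Across the axis, $\partial_yS$ jumps from $-2\pi\rho(x)$ to $2\pi\rho(x)$. Hence $G-\kappa y^2$ is convex in $y$.

By the minimax theorem, $G(z,\cdot)$ has a unique saddle point $W(z)$, maximizing in $x$ and minimizing in $y$. It is characterized by the first-order conditions. At $w\notin\operatorname{supp}\mu$, these say that $z=T(w)$. At $w=x\in\operatorname{supp}\mu$, they say that $a=x-th(x)$ and $|b|\le\pi t\rho(x)$. This proves Point 2.

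Put $v(z)=G(z,W(z))$. If $W(z)=x+iy$ and $W(z')=x'+iy'$, comparing both saddle points with $x'+iy$ gives
$$v(z')-v(z)+\kappa|W(z')-W(z)|^2\le t^{-1}\operatorname{Re}\big[(z'-z)(2(x'+iy)-z-z')\big].$$
Adding the same inequality with $z$ and $z'$ exchanged shows that $W$ is Lipschitz. The two inequalities then show that $v$ is differentiable, with $\partial v/\partial z=(W-z)/t$.

Thus $\frac1{4\pi}\Delta v$ is the bounded function $\frac1{\pi t}\partial W/\partial\bar z$, which vanishes off $K$. On $K$ we have $W(a+ib)=\alpha(a)$, where $\alpha$ is the inverse of the increasing map $x\mapsto x-th(x)$. The open set $\{|b|<\pi t\rho(\alpha(a))\}$ has full area in $K$. Therefore
$$\frac1{4\pi}\Delta v=\mathbf 1_K\frac{\alpha'(a)}{2\pi t}\,da\,db=\mu_t .$$
Since $v(z)-\log|z|^2\to0$ at infinity, $v=S_t$. This proves Points 1 and 3.

For Point 4, the maximizer of $x'\mapsto G(z,x'+iy)$ does not depend on $\operatorname{Im}z$, so it equals $x=\operatorname{Re}w$. Writing $W(z)=x''+iy''$, we get
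$$S_t(z)=G(z,x''+iy'')\le G(z,x''+iy)\le G(z,w).$$
Equality forces $W(z)=w$.

Finally, Point 1 and the definition of $\mu_t$ give
$$2\Sigma(\mu_t)=\int\Big(S-th^2+\frac{\pi^2t}3\rho^2\Big)\rho\,dx .$$
The last two terms cancel, as one sees from the imaginary part of the classical identity $\int_{\mathbb R}(h-i\pi\rho)^3dx=0$. That identity is Cauchy's theorem for $m^3$. ∎

**Lemma 2.2.**

1. *A subharmonic $v\le S_t$ is the potential of a compactly supported probability measure if and only if $v=S_t$ off $K$. The measure is then supported in $K$.*
2. *If $\nu'\prec\nu$, $\nu'\ne\nu$, and $\Sigma(\nu)>-\infty$, then $\Sigma(\nu')<\Sigma(\nu)$.*

*Proof.* If $v$ is such a potential, then $v-S_t$ is subharmonic on the complement of $K$ in the Riemann sphere. That set is connected, by Proposition 2.1(2). The function attains its maximum $0$ at infinity, so it vanishes.

Conversely, suppose $v=S_t$ off $K$. Then $\nu=\frac1{4\pi}\Delta v$ is supported in $K$, and $v-S_\nu$ is harmonic with at most logarithmic growth, hence constant. The behavior at infinity shows that $\nu$ has mass $1$ and that the constant is $0$.

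For Point 2, we may assume $\Sigma(\nu')>-\infty$. With $f=S_\nu-S_{\nu'}\ge0$,
$$2\Sigma(\nu)-2\Sigma(\nu')=\int f\,d(\nu+\nu')\ge\int f\,d(\nu'-\nu)>0 .$$
The last step is the strict positivity of logarithmic energy on nonzero signed measures of mass zero [ST, Lemma I.1.8]. ∎

### 2.3. Proof of Points 1 and 2 of Theorem 1.4

**Lemma 2.3.** *Suppose $p_N$ is tame, $\ell[p_N]\to u$, and $\ell[E_tp_N]\to v$. Then $u\le S$ if and only if $v\le S_t$. If $u=S$, then $v=S_t$ off $K$.*

*Proof.* In (2.1), tameness controls the tails and (F1) controls each compact part of the line. Hence
$$\limsup\ell[E_tp_N](z)\le\max_{w\in\mathbb R+iy}\big[u(w)-t^{-1}\operatorname{Re}(z-w)^2\big],$$
$$\limsup\ell[p_N](w)\le\max_{z\in a+i\mathbb R}\big[v(z)+t^{-1}\operatorname{Re}(z-w)^2\big].$$
The maxima are attained, by upper semicontinuity. Take $y=\operatorname{Im}W(z)$ in the first bound, and $a=\operatorname{Re}T(w)$ with $w\notin\operatorname{supp}\mu$ in the second. Points 3 and 4 of Proposition 2.1 give the two implications almost everywhere, and subharmonicity gives them everywhere.

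Now suppose $u=S$. The set of $w\notin\operatorname{supp}\mu$ with $v(T(w))<S_t(T(w))$ is open. On it, the second bound gives $\limsup\ell[p_N](w)<S(w)$. The set therefore has area zero and is empty. ∎

*Proof of Point 1.* Choose $R>1$ with $\operatorname{supp}\mu\subset(-R,R)$. Much as in [HV], normalize $p_N$ to be
$$\prod_{|z_j|\le R}(z-z_j)\prod_{|z_j|>R}(1-z/z_j).$$
This sequence is tame. The second product has $o(N)$ factors, whose log-moduli are uniformly bounded in $L^1_{\rm loc}$. Thus $\ell[p_N]\to S$.

By (F1) and Lemmas 2.3 and 2.2, every subsequence has a further subsequence along which $\ell[E_tp_N]\to S_\nu$ for some $\nu\prec\mu_t$. Taking Laplacians gives vague convergence of $\sigma[E_tp_N]$ to $\nu$. Since $\nu$ has mass $1$, the convergence is weak. ∎

Point 2 follows from the next result, by taking $q_N$ with roots in $K$ and $p_N=E_{-t}q_N$. Its control of *all* the roots will be essential in Section 3.

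**Proposition 2.4.** *Let $q_N$ be monic of degree $N$, with all roots within $o(1)$ of $K$ and $\sigma[q_N]\to\nu\prec\mu_t$. Put $r_N=E_{-t}q_N$. Then all roots of $r_N$ are within $o(1)$ of $\operatorname{supp}\mu$, and $\sigma[r_N]\to\mu$.*

*Proof.* The roots of $r_N$ are bounded, by (F3). It therefore suffices to show that $\ell[r_N]\to S$ locally uniformly off $\operatorname{supp}\mu$.

Let $w_N\to w\notin\operatorname{supp}\mu$ and put $z_0=T(w)$. On a small disk about $z_0$, disjoint from $K$, define for large $N$
$$f_N(z)=\frac1N\log q_N(z)+\frac{(z-w_N)^2}{2t}.$$
Since $S_\nu=S_t$ there, $f_N'\to(W-w)/t$ uniformly. The limit has a simple zero at $z_0$, with derivative $\lambda=1/(tT'(w))$, and $\operatorname{Re}\lambda>0$. By Hurwitz's theorem, $f_N$ has a critical point $z_N\to z_0$. Also $2\operatorname{Re}f_N(z_N)\to S(w)$.

Compute $r_N(w_N)$ from (2.1) along the line $z=z_N+is$. For a small fixed $\eta>0$ and $|s|\le\eta$, Taylor's formula gives $\operatorname{Re}[f_N(z_N+is)-f_N(z_N)]\le-cs^2$. After rescaling $s$ by $\sqrt N$, dominated convergence shows that this segment contributes
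$$e^{Nf_N(z_N)}\big((t\lambda)^{-1/2}+o(1)\big).$$
The rest of the line contributes an exponentially smaller amount. This follows from tameness, (F1), the bound $S_\nu\le S_t$, and the strict inequality in Proposition 2.1(4). Thus $\ell[r_N](w_N)\to S(w)$. ∎

## 3. A volume perspective

In this section, we construct many real-rooted polynomials with a prescribed limit. After a translation, the convex hull of $\operatorname{supp}\mu$ is an interval $[-A,A]$.

### 3.1. The main construction

Let $\operatorname{vol}$ be Lebesgue measure on the coefficients of real monic polynomials of degree $N$. Translations and $E_t$ preserve it, since they are triangular with unit diagonal. For a polynomial with roots $z_j$, put $\mathcal V=\prod_{j<k}|z_j-z_k|$. On polynomials with $k$ real roots and $l$ roots in the upper half-plane, the standard Jacobian formula reads
$$d\operatorname{vol}=\frac{2^l}{k!\,l!}\,\mathcal V\,dx_1\cdots dx_k\,d^2z_1\cdots d^2z_l .\tag{3.1}$$

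We call $p$ **$\eta$-uniform** if its roots are $A\cos\theta_j$ with $\psi(\theta_j)=(j-\frac12)\pi$, for an increasing $C^1$ bijection $\psi:[0,\pi]\to[0,N\pi]$ satisfying
$$\sup_\theta\big|N^{-1}\psi'(\theta)-\pi A\sin\theta\,\rho(A\cos\theta)\big|\le\eta .$$
Suppose $p_N$ is $o(1)$-uniform. Integrating this bound shows that $\sigma[p_N]\to\mu$. The mean value theorem shows that the roots are evenly spaced and that $\theta_{j+1}-\theta_j\ge c/N$. The roots are therefore separated, because $|\cos\theta-\cos\theta'|\ge2|\theta-\theta'|^2/\pi^2$ on $[0,\pi]$.

**Proposition 3.1.** *Let $\nu\prec\mu_t$ be symmetric, with $\Sigma(\nu)>-\infty$. There are numbers $\eta_N\to0$ and sets $\mathcal P_N$ of monic $\eta_N$-uniform polynomials such that $d(\sigma[E_tp],\nu)\le\eta_N$ on $\mathcal P_N$ and*
$$\operatorname{vol}(\mathcal P_N)\ge\exp\big(\tfrac12N^2\Sigma(\nu)-o(N^2)\big).\tag{3.2}$$

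### 3.2. Three lemmas

Let $P_k$ be the Chebyshev polynomial defined by $P_k(A\cos\theta)=\cos k\theta$. For $\delta>0$, define a linear operator $C_\delta$ by
$$C_\delta P_k=\frac{\cosh k\delta}{\cosh N\delta}P_k,\qquad0\le k\le N.$$
It maps the real monic polynomials of degree $N$ to themselves, with Jacobian at least $e^{-\delta N^2}$. The first lemma says that $C_\delta$ makes roots real. The second says that, for small $\delta$, it cannot raise the potential at time $t$.

**Lemma 3.2.** *Let $r$ be real and monic of degree $N$, with all roots strictly inside the ellipse $\Gamma_\delta=\{A\cos(\theta-i\delta):\theta\in\mathbb R\}$. Let $\psi(\theta)$ be the continuous argument of $r(A\cos(\theta-i\delta))$ with $\psi(0)=0$. Then $\psi$ increases strictly from $0$ to $N\pi$ on $[0,\pi]$. The roots of $C_\delta r$ are the points $A\cos\theta_j$ with $\psi(\theta_j)=(j-\frac12)\pi$.*

*Proof.* The ellipse is convex and traversed counterclockwise, so the argument of each linear factor of $r$ increases strictly. The total increase of $\psi$ over $[-\pi,\pi]$ is $2\pi N$, and $\psi$ is odd because $r$ is real. Checking on each $P_k$ gives
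$$\cosh(N\delta)\,(C_\delta r)(A\cos\theta)=\operatorname{Re}r(A\cos(\theta-i\delta)).$$
The right side is a positive multiple of $\cos\psi(\theta)$, which accounts for all $N$ roots. ∎

**Lemma 3.3.** *Suppose $q_N$ is tame, $\ell[q_N]\to v$, and $\delta_N\to0$. Then for every $z_0$,*
$$\limsup\ell[E_tC_{\delta_N}E_{-t}q_N](z_0)\le v(z_0).$$

*Proof.* Put $D=N^{-1}d/dz$ and $\Lambda=(z^2-A^2)D^2+N^{-1}zD$. The Chebyshev equation gives $\Lambda P_k=(k/N)^2P_k$. Therefore
$$\cosh(N\delta)\,E_tC_\delta E_{-t}=\sum_{j\ge0}\frac{(N\delta)^{2j}}{(2j)!}\tilde\Lambda^j,\tag{3.3}$$
where $\tilde\Lambda=E_t\Lambda E_{-t}=(Y^2-A^2)D^2+N^{-1}YD$ and $Y=z+tD$.

Fix $0<\eta<1$ and consider disks about $z_0$ of radius at most $\eta$. By Cauchy's estimate, if we shrink the radius by $\eta/(4N)$, each of $D$ and $Y$ multiplies the supremum norm by at most a constant independent of $N$. For $j\le N$, the operator $\tilde\Lambda^j$ requires at most $4N$ such steps. Hence
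$$|\tilde\Lambda^jq_N(z_0)|\le c_1^{2j}\sup_{|z-z_0|\le\eta}|q_N(z)|,\qquad j\le N.$$

For $j>N$, we use a cruder bound. The sequence $E_{-t}q_N$ is tame, so its Chebyshev coefficients are at most $e^{O(N)}$. Since $|P_k(z)|\le(1+2|z|/A)^N$, we also have $|E_tP_k(z_0)|\le e^{O(N)}$, uniformly in $k\le N$. The eigenvalues $(k/N)^2$ lie in $[0,1]$, so $|\tilde\Lambda^jq_N(z_0)|\le e^{c_2N}$ for all $j$. For $j>N$, the coefficient in (3.3) is at most $(e\delta/2)^{2j}$. Thus, for $\delta\le1/4$,
$$|E_tC_\delta E_{-t}q_N(z_0)|\le e^{c_1N\delta}\sup_{|z-z_0|\le\eta}|q_N(z)|+e^{c_2N}(2\delta)^{2N}.$$
With $\delta=\delta_N$, the last term decays faster than any exponential. By (F1), the upper limit in the lemma is at most $\sup_{|z-z_0|\le\eta}v$. Now let $\eta\to0$. ∎

**Lemma 3.4.** *Fix $B$. Let $\mathcal F_N$ be measurable sets of real monic polynomials of degree $N$ with $\int|z|^2d\sigma[q]\le B$. Then*
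$$\operatorname{vol}(\mathcal F_N)\le e^{O(N\log N)}\sup_{q\in\mathcal F_N}\mathcal V(q).$$
*If $q_N\in\mathcal F_N$ and $\sigma[q_N]$ converges to a compactly supported $\nu$, then $\limsup N^{-2}\log\mathcal V(q_N)\le\frac12\Sigma(\nu)$.*

*Proof.* All roots have modulus at most $\sqrt{BN}$, so the first claim follows from (3.1). For the second, bound $\log|z-w|$ by $\log\max(|z-w|,\eta)$. This continuous kernel is uniformly integrable, by the moment bound. Let $N\to\infty$ and then $\eta\to0$. ∎

### 3.3. Completion of the proofs

*Proof of Proposition 3.1.*

**Step 1: Choosing polynomials at time $t$.** Let $\nu_\eta$ be the convolution of $\nu$ with the uniform law on $\{|z|\le\eta\}$. It is symmetric and has bounded density. By subharmonicity, $\Sigma(\nu_\eta)\ge\Sigma(\nu)$.

Sample $\lfloor N/2\rfloor$ independent points from $\nu_\eta$ conditioned on the upper half-plane, and adjoin their conjugates. If $N$ is odd, add one uniform point from a fixed interval in $K\cap\mathbb R$. Let $q$ be the monic polynomial with these roots.

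By the laws of large numbers for empirical measures and for $U$-statistics, with probability tending to $1$ we have
$$d(\sigma[q],\nu)\le2\eta,\qquad N^{-2}\log\mathcal V(q)\ge\tfrac12\Sigma(\nu)-\eta .$$
The sampled points have joint density at most $e^{O(N)}$. By (3.1), these polynomials have volume at least $\exp(N^2(\frac12\Sigma(\nu)-2\eta))$ for large $N$.

Letting $\eta\to0$ slowly with $N$, we obtain sets $\mathcal Q_N$ satisfying the bound (3.2). Uniformly over $q\in\mathcal Q_N$, the roots are within $o(1)$ of $K$ and $\sigma[q]\to\nu$.

**Step 2: Making the initial roots real.** Fix $\delta>0$. Proposition 2.4 applies to every sequence $q_N\in\mathcal Q_N$, so its conclusions hold uniformly over $\mathcal Q_N$. For large $N$, the roots of $r=E_{-t}q$ therefore lie inside $\Gamma_\delta$, and $r'/(Nr)\to m$ uniformly on $\Gamma_\delta$. The phase in Lemma 3.2 then satisfies
$$N^{-1}\psi'(\theta)\to\operatorname{Im}\big[-A\sin(\theta-i\delta)\,m(A\cos(\theta-i\delta))\big]$$
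uniformly. As $\delta\to0$, the right side tends uniformly on $[0,\pi]$ to $\pi A\sin\theta\,\rho(A\cos\theta)$.

Choose $\delta_N\to0$ sufficiently slowly. Then $\mathcal P_N'=C_{\delta_N}E_{-t}\mathcal Q_N$ consists of $o(1)$-uniform polynomials. It satisfies (3.2), because the Jacobian of $C_{\delta_N}$ is $e^{-o(N^2)}$.

**Step 3: Excluding cancellation.** Suppose $p_N\in\mathcal P_N'$. By (F2), (F3), and Lemma 3.3, every limit point $\nu'$ of $\sigma[E_tp_N]$ satisfies $\nu'\prec\nu$.

Fix $\varepsilon>0$, and let $\mathcal B_N$ be the set of $p\in\mathcal P_N'$ with $d(\sigma[E_tp],\nu)\ge\varepsilon$. Suppose these sets are nonempty infinitely often. Apply Lemma 3.4 to $E_t\mathcal B_N$, choose polynomials that nearly maximize $\mathcal V$, and pass to a convergent subsequence realizing the upper limit. This gives some $\nu'\prec\nu$ with $\nu'\ne\nu$ and
$$\limsup N^{-2}\log\operatorname{vol}(\mathcal B_N)\le\tfrac12\Sigma(\nu')<\tfrac12\Sigma(\nu),$$
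where the strict inequality is Lemma 2.2(2).

Thus $\mathcal B_N$ occupies a vanishing fraction of $\mathcal P_N'$. Let $\varepsilon\to0$ slowly with $N$, and take $\mathcal P_N=\mathcal P_N'\setminus\mathcal B_N$. ∎

*Proof of Point 3 of Theorem 1.4.* Symmetry is necessary because $E_t$ preserves real coefficients. Conversely, let $\nu\prec\mu_t$ be symmetric. The measures $\nu^{(n)}\prec\mu_t$ are symmetric and have finite energy. They converge to $\nu$ as $n\to\infty$, since their potentials decrease to $S_\nu$. Apply Proposition 3.1 to each $\nu^{(n)}$ and take a diagonal sequence. It is $o(1)$-uniform and has limit $\nu$ at time $t$. ∎

*Proof of Corollary 1.6.* If $f$ is harmonic inside $K$, then it is a uniform limit of harmonic polynomials on $K$, by dilation and Runge's theorem. Every $\nu\prec\mu_t$ has the same integrals of harmonic polynomials, by Lemma 2.2(1).

Conversely, apply Example 1.5 with one small disk centered on $\mathbb R$, or with a conjugate pair of small disks. If $\int f\,d\nu$ never changes, then $f$ has the local mean value property. ∎

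## 4. A random matrix perspective

In this section, we prove Theorem 1.7. We begin with a consequence of separation that will also be used in Section 5.

**Lemma 4.1.** *If $p_N$ is monic with bounded, real, separated roots and $\sigma[p_N]\to\mu$, then*
$$\max_j\big|N^{-1}\log|p_N'(x_j)|^2-S(x_j)\big|\to0,\qquad N^{-2}\log\mathcal V(p_N)\to\tfrac12\Sigma(\mu).$$

*Proof.* Consider $N^{-1}\sum_{k\ne j}\log|x_j-x_k|$. Replacing the kernel by $\log\max(|x_j-x_k|,\eta)$ changes this sum by at most
$$2\int_0^\infty\log^+\frac\eta{cs^2}\,ds=4\sqrt{\eta/c}.$$
The truncated sums approach the corresponding $\mu$-integrals uniformly in $j$. Since $\rho$ is bounded, these integrals tend uniformly to $S(x_j)/2$ as $\eta\to0$. This proves the first claim, and averaging over $j$ proves the second. ∎

We use the theorem of Ben Arous and Guionnet [BG; AGZ, Theorem 2.6.1]. It says that $N^{-2}\log Z_{N,\beta}\to-3\beta/8$, and that $\sigma[p]$ satisfies a large deviation principle at speed $N^2$ whose good rate function $\beta I$ vanishes only at $\mathsf{sc}$.

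Put $M(p)=\int x^2d\sigma[p]$. In polar coordinates, $\beta N^2M(p)/2$ is seen to be chi-squared with $N+\beta N(N-1)/2$ degrees of freedom. Hence, for large $B$,
$$\mathbb P_\beta(M>B)\le e^{-c(B)N^2},\qquad c(B)\to\infty\text{ as }B\to\infty.\tag{4.1}$$

*Proof of Theorem 1.7.* The last assertion follows from Proposition 2.1(5) and Lemma 2.2(2). If $\nu$ is not symmetric or $\nu\not\prec\mu_t$, then Theorem 1.4(1) shows that the event is empty for small $\varepsilon$ and large $N$. We now consider the remaining $\nu$.

For a set $\mathcal E$ of monic real-rooted polynomials, (3.1) gives
$$\mathbb P_\beta(\mathcal E)=\frac{N!}{Z_{N,\beta}}\int_{\mathcal E}\mathcal V(p)^{\beta-1}e^{-\beta N^2M(p)/4}\,d\operatorname{vol}(p).$$
For the lower bound, we may assume $\Sigma(\nu)>-\infty$ and take $\mathcal E=\mathcal P_N$. Proposition 3.1 and Lemma 4.1 give the exponent
$$\frac{3\beta}8+\frac{\beta-1}2\Sigma(\mu)-\frac\beta4\int x^2d\mu+\frac12\Sigma(\nu),\tag{4.2}$$
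which is the value claimed.

For the upper bound, (4.1) lets us restrict to $M\le B$. Let $z_j$ be the roots of $E_tp$. Comparing leading coefficients gives $\sum z_j^2=\sum x_j^2-t(N-1)$, and (F3) gives $|\operatorname{Im}z_j|\le2\sqrt t$. Hence $\int|z|^2d\sigma[E_tp]\le B+8t$. Since $E_t$ preserves volume and $\beta\ge1$, Lemma 3.4 shows that for $\mathcal E\subset\{M\le B\}$,
$$\frac{\log\mathbb P_\beta(\mathcal E)}{N^2}\le\frac{3\beta}8+(\beta-1)\sup_{\mathcal E}\frac{\log\mathcal V(p)}{N^2}-\frac\beta4\inf_{\mathcal E}M+\sup_{\mathcal E}\frac{\log\mathcal V(E_tp)}{N^2}+o(1).\tag{4.3}$$
Apply this to the event in the theorem, and let $N\to\infty$ and then $\varepsilon\to0$. Each extremum is approached along a sequence with $\sigma[p]\to\mu$ and $\sigma[E_tp]\to\nu$. Lemma 3.4 and the lower semicontinuity of the second moment bound the result by (4.2). ∎

## 5. A stability perspective

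In this section, we prove Theorem 1.8 and then apply its proof to $\beta$-ensembles, viewed as perturbations of the Hermite roots.

### 5.1. Proof of Theorem 1.8

*Proof of Point 1.* Changing one root at a time gives
$$\tilde p_N(w)-p_N(w)=\sum_j(x_j-\tilde x_j)\prod_{k<j}(w-\tilde x_k)\prod_{k>j}(w-x_k).$$
For any choice of $j=j(N)$, the displayed product has bounded roots with limiting distribution $\mu$. Hence $g_N=(\tilde p_N-p_N)/(N\varepsilon_N)$ is tame, and $\limsup\ell[g_N]\le S$. Lemma 2.3 and (F1) give
$$\limsup\ell[E_t\tilde p_N-E_tp_N]\le S_t-\gamma .$$
By the triangle inequality, $S_{\tilde\nu}\le\max(S_\nu,S_t-\gamma)$ and $S_\nu\le\max(S_{\tilde\nu},S_t-\gamma)$. Together these prove the claim. ∎

We prove Point 2 under two weaker assumptions on the random roots.

- **(a)** Almost surely, the event $\mathcal G_N=\{\max_j|\tilde x_j-x_j|\le\varepsilon_N\}$ holds for all large $N$.
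- **(b)** There is a constant $C$ with the following property for large $N$. Given values of the other roots with $|\tilde x_k-x_k|\le\varepsilon_N$, the conditional density of $\tilde x_j$ is at most $N^C/\varepsilon_N$ on $[x_j-\varepsilon_N,x_j+\varepsilon_N]$.

*Proof of Point 2.* Fix $z\in\mathbb C$. Choose monic polynomials $Q_N$ of degree $N-1$, with roots in $K$, such that $\ell[Q_N]\to S_t$ both in $L^1_{\rm loc}$ and at $z$. Almost every sequence of independent samples from $\mu_t$ provides such a choice. Put $r_N=E_{-t}Q_N$. By Lemma 2.3 and (F1), $\ell[r_N]\le S+o(1)$ uniformly on compact sets.

Write $\tilde p_{N,j}(w)=\tilde p_N(w)/(w-\tilde x_j)$. Applying $E_t$ to the Lagrange interpolation formula for $r_N$ gives
$$Q_N(z)=\sum_j\frac{r_N(\tilde x_j)}{\tilde p_N'(\tilde x_j)}\,E_t\tilde p_{N,j}(z).$$
On $\mathcal G_N$, the perturbed roots are separated, because $N^2\varepsilon_N\to0$. By Lemma 4.1, the coefficients in this sum are at most $e^{o(N)}$, uniformly on $\mathcal G_N$. Therefore, uniformly on $\mathcal G_N$,
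$$\max_j\ell[E_t\tilde p_{N,j}](z)\ge S_t(z)-o(1).\tag{5.1}$$

With the other roots fixed, $E_t\tilde p_N(z)$ is an affine function of $\tilde x_j$ with slope $-E_t\tilde p_{N,j}(z)$. By (b),
$$\mathbb P\Big(\mathcal G_N\cap\big\{|E_t\tilde p_N(z)|<N^{-C-3}\varepsilon_N|E_t\tilde p_{N,j}(z)|\big\}\Big)\le2N^{-3}.$$
Sum over $j$, and use the Borel–Cantelli lemma with (a) and (5.1). We find that $\liminf\ell[E_t\tilde p_N](z)\ge S_t(z)-\gamma$ almost surely.

This holds simultaneously on a countable dense set. By (F1) and upper semicontinuity, every limit point then satisfies $S_{\tilde\nu}\ge S_t-\gamma$ everywhere. Hence $\tilde\nu=\tilde\nu^{(\gamma)}$, which equals $\nu^{(\gamma)}$ by Point 1. ∎

### 5.2. Proof of Theorem 1.9

Write $\beta=\beta_N$. The ordered roots have density proportional to $e^{-\beta F}$, where
$$F(x)=\frac N4\sum_jx_j^2-\sum_{j<k}\log|x_j-x_k| .$$
The Hessian of $F$ is at least $N/2$ times the identity. The Hermite equation $H_N''-NxH_N'+N^2H_N=0$ shows that the minimizer is the vector $x^*$ of roots of $H_N$.

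Sturm comparison, applied to $e^{-Nx^2/4}H_N$, shows that consecutive roots are at least $\pi/\sqrt{N^2+N/2}\ge2/N$ apart. In particular, they are separated. It also follows that the Hessian of $F$ has absolute row sums at most $8N^2$ on the cube $\|x-x^*\|_\infty\le1/(2N)$.

**The case $\gamma>0$.** Convexity and integration by parts give
$$\frac N2\,\mathbb E|x-x^*|^2\le\mathbb E\langle x-x^*,\nabla F\rangle=\frac N\beta .$$
With $\varepsilon_N=N\beta^{-1/2}$, we get $\mathbb P(|x-x^*|>\varepsilon_N)\le2/N^2$, which proves (a).

On the cube $\|x-x^*\|_\infty\le2\varepsilon_N$, we have $|\partial_j(\beta F)|\le16N^4/\varepsilon_N$ for large $N$. The conditional density of $x_j$ thus changes by at most a factor $e$ over a distance $\varepsilon_N/(16N^4)$. Since it integrates to $1$, it is at most $16eN^4/\varepsilon_N$ on the interval in (b). Section 5.1 now applies, with $H_N$ as the unperturbed polynomial.

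**The case $\gamma=0$.** Put $Z_\beta'=\int e^{-\beta(F-F(x^*))}dx$, integrating over ordered vectors. Convexity gives $Z_1'\le(4\pi/N)^{N/2}$. Restricting to $\|x-x^*\|_\infty\le\beta^{-1/2}N^{-2}$ gives $Z_\beta'\ge e^{-4}(\beta^{-1/2}N^{-2})^N$. Since $\beta\ge1$,
$$\frac{d\mathbb P_\beta}{d\mathbb P_1}\le\frac{Z_1'}{Z_\beta'}\le e^{o(N^2)} .$$
By the Borel–Cantelli lemma, it suffices to show that for each $\varepsilon>0$ there is $c>0$ with $\mathbb P_1(d(\sigma[E_tp],\mu_t)\ge\varepsilon)\le e^{-cN^2}$ for large $N$.

By (4.1) and [BG], we may intersect this event with $\{M\le B,\ d(\sigma[p],\mathsf{sc})<\eta\}$, for a large $B$ and any fixed $\eta>0$. If the intersection is eventually empty for some $\eta$, we are done. Otherwise, apply (4.3) with $\beta=1$, and let $N\to\infty$ and then $\eta\to0$.

By Theorem 1.4(1) and Lemma 3.4, the resulting exponent is at most $\frac18+\frac12\Sigma(\nu)$ for some $\nu\prec\mu_t$ with $\nu\ne\mu_t$. This is negative, because $\Sigma(\nu)<\Sigma(\mathsf{sc})=-\frac14$. A sufficiently small $\eta$ gives the required bound.

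**The threshold.** For $\gamma>0$, the limiting potential is strictly below $S_t$ wherever $S_{\mathsf{sc}_{1-t}}$ is, so the limit is not $\mu_t$. It remains to show that
$$\sup(S_t-S_{\mathsf{sc}_{1-t}})=-\log|1-t| .$$
For $t=1$, both sides are infinite. Otherwise, the maximum principle places the supremum on the segment supporting $\mathsf{sc}_{1-t}$, which lies in $K$. On that segment, Proposition 2.1(1) and the usual formula for the semicircular potential give, for $z=a+ib$,
$$S_t(z)=\frac{a^2}{2-t}+\frac{b^2}t-1,\qquad S_{\mathsf{sc}_{1-t}}(z)=\frac{|z|^2}{2|1-t|}+\log|1-t|-1 .$$
The segment is real for $t<1$ and imaginary for $1<t<2$. In both cases the difference is largest at $z=0$, where it equals $-\log|1-t|$. ∎
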